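# What is a clinic visit without a lab test worth? A sharp sample-size exponent for electronic health records with informative presence

Claude

*Autonomous unpublished manuscript*

## Abstract

In electronic health records (EHR), most clinic visits yield no measurement of the biomarker under study. Recent joint models keep these empty visits, but how much information they carry has not been quantified. We determine it in the visiting–observation–longitudinal framework of Du, Shi and Mukherjee (2024), allowing a bounded biomarker to depend on the visit frailty in an arbitrary way. If a given minimax accuracy requires $n$ patients when only measured visits are used, then $n^{\kappa+o(1)}$ patients are necessary and sufficient when the empty visits are kept. We obtain $\kappa$ in closed form. It depends on the frailty distribution only through its exponential tail rate. For log-normal frailty, or an unrestricted tail, $\kappa$ equals the probability that a visit includes the test. For gamma frailty it lies strictly between that probability and one. For tails lighter than exponential, the gain disappears up to a polynomially small error. With the visit and test frequencies reported for the Michigan Genomics Initiative, $\kappa$ is about one quarter.

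## 1 Introduction

Lab values in an EHR pass through two filters. The patient must come to the clinic, and a test must be ordered at that visit. Dependence of these steps on the biomarker is called *informative presence* (IP) and *informative observation* (IO). Du, Shi and Mukherjee (2024), hereafter DSM, model both steps in a method called EHRJoint. They emphasize that earlier methods discard visits at which the biomarker was not recorded. We call these *empty visits*. In their Michigan Genomics Initiative (MGI) sample, the average patient has 11.5 visits and 2.5 glucose measurements, so most visits are empty.

An empty visit contains no biomarker value, but it carries information about the patient's frailty. DSM compare particular estimators that use or ignore such visits. This leaves open what the visits are worth to the best possible estimator.

The answer depends on an assumption that DSM introduce mainly for computational reasons: that the random effects have conditional mean linear in the frailty. With that assumption, measured visits alone already give the root-$n$ rate. Without it, the biomarker of patients who rarely visit must be extrapolated from the others, and the precision with which frailty is measured becomes decisive.

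This paper has two goals. First, we find the exact exponent at which patients can be exchanged for empty visits when the link between frailty and biomarker is unrestricted. The result covers known frailty distributions and nonparametric classes of them. Second, we compare the two analyses on a cohort of the same size and find the limiting ratio of their minimax errors. Although the difficulty is caused by the patients who visit least, the exponent is governed by those who visit most.

Section 2 gives the framework, reviews earlier work and states the results. Section 3 evaluates them at the MGI frequencies, and Section 4 gives recommendations. All proofs are in Supplementary Sections S1–S5.

## 2 Methods

### 2.1 Framework

Consider $n$ independent patients in one covariate stratum, followed over $[0,\tau]$. Each has an unobserved frailty $\eta>0$ and an unobserved error-free biomarker trajectory $y(\cdot)$.

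The **visiting process**, given $(\eta,y)$, is Poisson with mean measure $\eta\exp(\gamma^\top W)\,d\Lambda_0$. The number of visits $N$ is therefore Poisson with mean $\mu\eta$, where $\mu=\exp(\gamma^\top W)\Lambda_0(\tau)>0$.

The **observation process** records the biomarker at each visit independently, with a probability $\omega\in(0,1]$ that may depend on the stratum. Let $R_j$ indicate recording at visit $j$, and let $M=\sum_jR_j$.

The **longitudinal process** gives $Y_j=y(T_j)+\epsilon_j$ at a recorded visit time $T_j$. The errors are i.i.d., independent of everything else, and have a fixed law with mean zero and finite variance.

The target is the stratum mean
$$\psi=\mathbb E\,U,\qquad U=\int_0^\tau y\,d\Lambda_0\Big/\Lambda_0(\tau).$$
In the mixed-effects model of DSM, the effect of a binary exposure is $\beta_a=\psi_1-\psi_0$, where the two strata differ only in exposure.

We call $(\mu,\omega)$ the *design*. Let $\mathcal R(n;\mu,\omega)$ be the minimax root mean squared error for $\psi$ over the model of Section 2.3.1, when all visits are seen. Deleting the empty visits gives exactly the data of design $(\omega\mu,1)$. We therefore compare
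$$\mathcal R^{\rm all}(n)=\mathcal R(n;\mu,\omega)\qquad\text{and}\qquad \mathcal R^{\rm lab}(n)=\mathcal R(n;\omega\mu,1).$$
Both analysts know the patient roster, $\Lambda_0$, $\mu$ and $\omega$. Thus no gain arises merely from learning the observation model. Non-integer sample sizes are rounded up.

### 2.2 Existing approaches

**Joint models.** Liang, Lu and Ying (2009) and DSM assume a gamma frailty, with mean one and variance $\sigma_\eta^2$, and a linear link. Yang, Shi and Mukherjee (2026) use a log-normal frailty and let recording depend on it, again with a parametric link. If the frailty is gamma and $\mathbb E(U\mid\eta)=\psi+\vartheta(\eta-1)$, a patient's average lab value has conditional mean
$$\psi+\vartheta\,\frac{(M-\omega\mu)\sigma_\eta^2}{1+\omega\mu\sigma_\eta^2}$$
given $M\ge1$. Least squares is then root-$n$ consistent without the empty visits.

**Poisson mixtures.** Greenshtein and Ritov (2022, 2026) prove consistency for the mean of a latent proportion that depends arbitrarily on a Poisson intensity. The closest minimax result we know is due to Ali (2026). For intensities in $[a,b]\subset(0,\infty)$, the minimax squared error there is
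$$\exp\Big[-\{2+o(1)\}\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\cdot\frac{\log n}{\log\log n}\Big].$$
This expression is unchanged by rescaling the intensity, so it does not separate $\mu$ from $\omega\mu$. It also excludes the gamma and log-normal frailties used in EHR work. For logarithmic rates in estimating the mixing density itself, see Roueff and Rydén (2005).

**Extrapolation from counts.** Our tools come from this literature. Signed count weights go back to Good and Toulmin (1956); see also Orlitsky, Suresh and Wu (2016). The duality between linear estimators and two-point bounds is from Donoho and Liu (1991) and Polyanskiy and Wu (2021a). Polyanskiy, Suresh and Wu (2017) analyze thinned counts by Hadamard's convexity theorem, and Polyanskiy and Wu (2021b) use Laguerre functions in the Poisson–gamma model.

The general duality results determine minimax risks up to constant factors. That is not enough here, because at a logarithmic rate a constant factor in risk corresponds to a power of $n$. Our new step converts any good estimator for one design into an estimator for another, at the exact cost in sample size and with no increase in bias.

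### 2.3 Our proposal

#### 2.3.1 Model specification and assumptions

**Assumption 1.** The trajectory has a known range, scaled so that $|y|\le1$. The law $F$ of $\eta$ lies in a given convex set $\mathcal F$ of distributions on $(0,\infty)$. The joint law of $(\eta,y)$ is otherwise arbitrary.

**Assumption 2.** For some $C,k_0>0$, we have $F(0,x]\le Cx^{k_0}$ for all $x>0$ and $F\in\mathcal F$.

**Assumption 3.** The class $\mathcal F$ has *tail rate* $r\in[0,\infty)$, meaning that:

- $\sup_{F\in\mathcal F}\int e^{bx}dF(x)<\infty$ for every $b<r$;
- for every $b>r$, some $F_0\in\mathcal F$ satisfies $dF_0(x)\ge ce^{-bx}dx$ on a half-line $[x_0,\infty)$, with $c>0$.

Assumption 1 replaces the linear link by a range restriction. Assumption 2 says that patients who almost never visit are rare. Assumptions 2 and 3 hold for a single gamma law, with $r=1/\sigma_\eta^2$, and for a single log-normal law, with $r=0$. They also hold, with $r=0$, for the class of *all* laws obeying the bound in Assumption 2. That case makes no parametric assumption on either the frailty or the link.

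#### 2.3.2 Estimation and minimax risk

For a sequence $w$ and $\nu>0$, write
$$P_\nu w(x)=\sum_{m\ge0}w(m)\,e^{-\nu x}\frac{(\nu x)^m}{m!}.$$
Let $K$ denote a count that is Poisson with mean $\nu\eta$ given $\eta$. For $t\ge1$, define
$$\Phi_\nu(t)=\inf_{w:\,w(0)=0}\ \sup_{F\in\mathcal F}\Big\{\int|1-P_\nu w|\,dF+\frac{\mathbb E_F\,w(K)^2}{t}\Big\}.\tag{1}$$
The expression in braces is taken to be infinite if the second moment is infinite. Clearly $\Phi_\nu\le1$, and $\Phi_\nu$ is nonincreasing.

The estimation procedure is as follows.

1. Set $t=n^{1-\varepsilon}$ for a small $\varepsilon>0$, and solve the convex problem (1) with $\nu=\mu$.
2. For each patient with $N\ge1$, compute $\bar Y=(N\omega)^{-1}\sum_jR_jY_j$. Put $\bar Y=0$ if $N=0$.
3. Return $\widehat\psi=n^{-1}\sum_iw(N_i)\bar Y_i$.

**Lemma 1.** *Under Assumption 1, the infimum in (1) is attained by a sequence with $|w|\le t/2$. For all $n,t\ge1$,*
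$$\Phi_\mu(t)-C\sqrt{n/t}\ \le\ \mathcal R(n;\mu,\omega)\ \le\ \Phi_\mu(t)+C\sqrt{t/n},\tag{2}$$
*where $C$ depends only on $\omega$ and the error variance. The estimator $\widehat\psi$ computed with this $t$ achieves the upper bound. For $\beta_a$, (2) holds with each bound summed over the two strata, using their own values of $n$ and $t$.*

The comparison of designs is governed by
$$\ell_r(\nu)=\frac{\sqrt{r(\nu+r)}}{\operatorname{arsinh}\sqrt{r/\nu}}\quad(r>0),\qquad\ell_0(\nu)=\nu.\tag{3}$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. The minimax risk is positive and tends to zero. For any two designs, let $\rho=\ell_r(\mu)/\ell_r(\mu')$ and $0<\varepsilon<\rho$. Then, for all large $n$,*
$$\mathcal R(n^{\rho+\varepsilon};\mu',\omega')\ \le\ \mathcal R(n;\mu,\omega)\ \le\ \mathcal R(n^{\rho-\varepsilon};\mu',\omega').$$

The recording probabilities do not enter $\rho$. Up to a factor $n^{o(1)}$ in the number of patients, an empty visit is therefore as valuable as a measured one. Comparing $(\omega\mu,1)$ with $(\mu,\omega)$ answers our question.

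**Corollary 1.** *Suppose Assumptions 1–3 hold. Let $n^{\rm all}(\Delta)$ and $n^{\rm lab}(\Delta)$ be the smallest sample sizes giving minimax error at most $\Delta$. Then*
$$\lim_{\Delta\downarrow0}\frac{\log n^{\rm all}(\Delta)}{\log n^{\rm lab}(\Delta)}=\kappa:=\frac{\ell_r(\omega\mu)}{\ell_r(\mu)}.\tag{4}$$
*For $\beta_a$, let $\kappa_0,\kappa_1$ be the exponents of the two strata, and let $0<\varepsilon<\min_s\kappa_s$. For large $n$, the lab-only minimax error with $n$ patients per stratum lies between the all-visit errors with $(n^{\kappa_0+\varepsilon},n^{\kappa_1+\varepsilon})$ and with $(n^{\kappa_0-\varepsilon},n^{\kappa_1-\varepsilon})$ patients.*

If $r=0$, then $\kappa=\omega$. If $r>0$, put $\sinh^2\theta=r/\nu$, so that
$$\ell_r(\nu)=\nu\,\frac{\sinh2\theta}{2\theta}=r\,\frac{\coth\theta}{\theta}.$$
Hence $\ell_r(\nu)$ increases in $\nu$ while $\ell_r(\nu)/\nu$ decreases. This gives $\omega<\kappa<1$ whenever $\omega<1$.

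A simple example suggests why $\kappa=\omega$ for heavy tails. With $L_m$ the Laguerre polynomials, the weights $w(m)=1-L_m(v)$ have second moment at most $4e^v$, so $v$ can be nearly $\log n$. They satisfy $1-P_\nu w(x)=J_0(2\sqrt{\nu vx})$, where $J_0$ is the Bessel function. Their bias thus depends on $\nu$ and $n$ through $\nu\log n$.

Formula (4) gives $\kappa\to1$ as $r\to\infty$. The next result treats this endpoint, which includes bounded frailties.

**Theorem 2.** *Suppose Assumption 1 holds and $\sup_{F\in\mathcal F}\int e^{bx}dF<\infty$ for every $b$. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$,*
$$\mathcal R^{\rm lab}(n^{1+\varepsilon})\le\mathcal R^{\rm all}(n)+n^{-\delta}.$$

Finally, we compare the two analyses on the same cohort.

**Theorem 3.** *Suppose Assumption 1 holds with $\mathcal F=\{F\}$, and let $\omega<1$. Let $F$ have a continuous positive density $f$ on $(0,\infty)$, with $-x^{-1}\log f(x)\to r\in[0,\infty)$ as $x\to\infty$.*

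*(a) Suppose $f(sx)/f(x)\to s^{k-1}$ as $x\downarrow0$ for every $s>0$, where $0<k<\infty$. Then both risks are $(\log n)^{-k+o(1)}$, and*
$$\mathcal R^{\rm all}(n)/\mathcal R^{\rm lab}(n)\to\kappa^k.$$

*(b) Suppose $f(sx)/f(x)\to0$ as $x\downarrow0$ for every $s\in(0,1)$. Then $\mathcal R^{\rm all}(n)/\mathcal R^{\rm lab}(n)\to0$.*

Part (a) covers the gamma frailty, with $k=r=1/\sigma_\eta^2$. Part (b) covers the log-normal frailty.

## 3 Illustration with the Michigan Genomics Initiative

We use only the summaries published by DSM and pool their cohort into one stratum, with $\mu=11.5$ and $\omega\mu=2.5$. Table 1 evaluates (3), (4) and Theorem 3.

**Table 1.** Asymptotic value of the empty visits at the MGI frequencies.

| Frailty | $r$ | $\ell_r(2.5)$ | $\ell_r(11.5)$ | $\kappa$ | $\lim\mathcal R^{\rm all}/\mathcal R^{\rm lab}$ |
|---|---|---|---|---|---|
| Gamma, variance 0.5 | 2 | 3.73 | 12.80 | 0.291 | 0.085 |
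| Gamma, variance 1 | 1 | 3.14 | 12.16 | 0.258 | 0.258 |
| Gamma, variance 2 | 0.5 | 2.83 | 11.83 | 0.239 | 0.489 |
| Log-normal | 0 | 2.50 | 11.50 | 0.217 | 0 |

The gamma law with variance one gives a median of 8 visits and 8% of patients with no visit. The reported values are 8 and 9.5%. Under this law, keeping the empty visits replaces the required sample size by roughly its fourth root. On a common cohort, it divides the minimax error by about four.

These are worst-case limits and should not be used as finite-sample planning values. Pooling is also crude: it predicts that 29% of patients have no glucose value, against the reported 59%.

## 4 Conclusion and Recommendations

**When empty visits matter.** Under a correct linear link, they cannot improve the rate of convergence. Under an unrestricted link, with the frailty distributions used in practice, they are worth a power of the sample size. Extracts prepared for lab-based association studies should therefore include each patient's total visit count. The estimator $\widehat\psi$ needs nothing else from the empty visits.

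**The role of the link.** Theorem 3 shows that some restriction on the link is indispensable for root-$n$ estimation, even when the gamma frailty is known exactly. The linear link should be reported as a substantive assumption.

**Limitations and extensions.** We treat categorical covariates, common follow-up and known design constants. Uncertainty about $\mu$ can be absorbed into $\mathcal F$, but we do not construct an estimator that adapts to $\mathcal F$. As in DSM, recording depends only on measured covariates. The value of empty visits under latent-dependent recording, as in Yang et al. (2026), remains open.

# Supplementary Material

Constants $C,c,\delta>0$ may change between occurrences. They may depend on any fixed parameter, but not on $n$, $t$, summation indices or the weight sequence.

## S1 Proof of Lemma 1

**Duality.** Consider pairs $(S,F)$ with $F\in\mathcal F$ and $dS=h\,dF$, where $|h|\le1$. These pairs form a convex set. Let $p_m$ and $a_m$ be the integrals of $e^{-\nu x}(\nu x)^m/m!$ against $F$ and $S$, respectively. Then $p_m>0$ and $|a_m|\le p_m$. The supremum in (1) is the supremum over pairs of
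$$\Gamma(w;S,F)=S(0,\infty)+\sum_{m\ge1}\{w(m)^2p_m/t-w(m)a_m\}.$$

For a fixed pair, the minimizer is $w(m)=ta_m/(2p_m)$. It lies in the set $\{w:w(0)=0,\ |w|\le t/2\}$, which is convex and compact in the product topology. On this set $\Gamma$ is continuous and convex in $w$, and it is affine in $(S,F)$.

The minimax theorem of Fan (1953) permits interchange of a minimum over a compact convex set and a supremum over a convex set, for a function that is lower semicontinuous and convex in the first argument and concave in the second. Together with weak duality for unrestricted $w$, it shows that (1) is attained in the compact set and that
$$\Phi_\nu(t)=\sup_{(S,F)}\{S(0,\infty)-t\chi/4\},\qquad\chi=\sum_{m\ge1}a_m^2/p_m.\tag{5}$$

**Upper bound.** Given $(\eta,y,N)$, the unordered visit times are i.i.d. with law $\Lambda_0/\Lambda_0(\tau)$. On $\{N\ge1\}$, $\bar Y$ therefore has conditional mean $U$ and conditional second moment at most $(1+\operatorname{Var}\epsilon)/\omega$. The bias of $\widehat\psi$ is $-\mathbb E[U\{1-P_\mu w(\eta)\}]$, which is at most $\Phi_\mu(t)$ in absolute value. Since $\mathbb E_Fw(N)^2\le t\Phi_\mu(t)\le t$, the variance is at most $Ct/n$.

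**Lower bound.** Choose $(S,F)$ within $1/t$ of the supremum in (5), with $\nu=\mu$. Then $d:=S(0,\infty)\ge\Phi_\mu(t)-1/t$ and $\chi\le8/t$.

Under two hypotheses indexed by $\pm$, let $\eta\sim F$ and $y\equiv U\in\{-1,1\}$, with $\mathbb E(U\mid\eta)=\pm h(\eta)$. The targets are $\pm d$. A patient's record is generated from $(N,U1\{N\ge1\})$ by the same randomization under both hypotheses. Moreover,
$$\mathbb P_\pm(N=m,U=u)=(p_m\pm ua_m)/2.$$
The squared Hellinger distance between records is thus at most
$$\sum_{m\ge1}\big(\sqrt{p_m+a_m}-\sqrt{p_m-a_m}\big)^2\le2\chi\le16/t.$$
The total variation distance $V$ between the two samples is consequently at most $4\sqrt{n/t}$. For any estimator, the average of its two mean squared errors is at least $d^2(1-V)$. Hence $\mathcal R\ge d-V$.

For $\beta_a$, the upper bound follows from Minkowski's inequality. For the lower bound, use this construction independently in the two strata, with opposite signs. The targets are then $\pm(d_0+d_1)$, and the total variation bounds add. ∎

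## S2 Transferring weights between designs

Fix $\nu>0$ and a class $\mathcal F$ with tail rate $r$. For a sequence $q$, put
$$Q=P_\nu q,\qquad B=\sup_{F\in\mathcal F}\int|Q|\,dF.$$
Call $q$ *$t$-admissible* if $q(0)=1$, $B\le1$ and $\sup_{F\in\mathcal F}\mathbb E_Fq(K)^2\le4t$. The sequence $q\equiv1$ is $t$-admissible. So is $q=1-w$ when $w$ attains (1), and then $B\le\Phi_\nu(t)$.

**Lemma 2.** *The following statements hold for large $t$, uniformly over $t$-admissible $q$.*

*(a) We have $B\ge e^{-C\sqrt{\log t}}$ and $\sup_{[0,1]}|Q|\le e^{C\sqrt{\log t}}$.*

*(b) Let $\mathcal F'$ have tail rate $r'$, and define $\Phi'$ by (1) with $\mathcal F'$. Let $\nu'>0$ and $\lambda>\ell_r(\nu)/\ell_{r'}(\nu')$. For every sufficiently large fixed $a$, there is $\delta>0$ such that*
$$\Phi'_{\nu'}(t^\lambda)\le\sup_{F\in\mathcal F'}\int e^{-ax}|Q(x)|\,dF(x)+t^{-\delta}.$$

**Proof.**

*Step 1: Laguerre expansions.* For $p>0$, let $\mathcal L_j(z;p)=e^{-pz}L_j(2pz)$. We use the following facts (Szegő, 1975, §§5.1 and 7.21):
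$$|\mathcal L_j(x;p)|\le1\quad(x\ge0),\qquad|\mathcal L_j(z;p)|\le e^{p|z|+2\sqrt{2pj|z|}}\quad(z\in\mathbb C),\tag{6}$$
$$\sum_{j\ge0}u^j\mathcal L_j(z;p)=\frac{e^{-sz}}{1-u},\qquad s=p\,\frac{1+u}{1-u},\quad|u|<1.\tag{7}$$
The second bound in (6) follows from $L_j(z)=\sum_i\binom ji(-z)^i/i!$. The Laplace transform of $\mathcal L_j$ at $s$ is $u^j/(s+p)$.

The map $u\mapsto s$ takes $\{|u|\le1\}$ onto the closed right half-plane, including $\infty$. For $\varphi>0$, it takes $\{|u|\le e^\varphi\}$ onto a set $\Omega(p,\varphi)$. This set is the complement, in the Riemann sphere, of the open disc with real diameter
$$\big(-p\coth(\varphi/2),\ -p\tanh(\varphi/2)\big).$$

Suppose $H$ is entire and integrable on $[0,\infty)$. Suppose also that its Laplace transform $\widehat H$ continues analytically to a neighborhood of $\Omega(p,\varphi)$, with $|\widehat H|\le A$ on that set. Then
$$H(z)=\sum_jc_j\mathcal L_j(z;p)\ \text{ on }\mathbb C,\qquad|c_j|\le\min\Big\{2p\int_0^\infty|H|,\ CAe^{-\varphi j}\Big\}.\tag{8}$$
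To prove this, expand $(s+p)\widehat H(s)=\sum_jc_ju^j$. This function is analytic at $u=1$ because $\widehat H(\infty)=0$. Cauchy's estimate gives the second coefficient bound. Equation (7) gives $c_j=2p\int_0^\infty H\mathcal L_j$, and hence the first. By (6), the series in (8) is entire and bounded on $[0,\infty)$. It has the same Laplace transform as $H$, so it equals $H$.

*Step 2: Choice of parameters.* Given $b\ge0$ and $0<R<\nu+b$, define $\theta,p>0$ by
$$\cosh\theta=(\nu+b)/R,\qquad p=R\sinh\theta.$$
Then $\Omega(p,\theta)=\{s:|s+\nu+b|\ge R\}$. Moreover, $p/\theta\to\ell_r(\nu)$ as $(b,R)\to(r,\sqrt{\nu(\nu+r)})$. This also holds when $r=0$, since then $\theta\to0$ and $R\to\nu$.

Choose $b>r$ and $R\in(R_0,\nu+b)$, where $R_0=\sqrt{\nu(\nu+b)}$.

For part (b), also choose $b'\in[0,r')$, or $b'=0$ if $r'=0$, and
$$0<R'<\min\{\nu'+b',\sqrt{\nu'(\nu'+r')}\}.$$
Define $\theta',p'$ from $(\nu',b',R')$ in the same way. Both pairs can be taken arbitrarily close to their limiting values. We may therefore arrange, for some $\varepsilon>0$, that
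$$\lambda_0:=(1+\varepsilon)\frac{p/\theta}{p'/\theta'}<\lambda.\tag{9}$$

*Step 3: Consequences of admissibility.* Take $F_0$ and $x_0\ge0$ from Assumption 3 for this $b$. Then
$$\mathbb P_{F_0}(K=m)\ge c\int_{x_0}^\infty e^{-(\nu+b)x}\frac{(\nu x)^m}{m!}\,dx\ge c'\Big(\frac{\nu}{\nu+b}\Big)^m.$$
The second-moment condition therefore gives $\nu^m|q(m)|\le C\sqrt t\,R_0^m$. In particular, $Q$ is entire.

Put $G(z)=e^{-bz}Q(x_0+z)$, and write $e^{(\nu+b)z}G(z)=\sum_mg_mz^m/m!$. Then
$$g_m=e^{-\nu x_0}\sum_{i\ge0}q(m+i)\nu^{m+i}\frac{x_0^i}{i!},\qquad|g_m|\le C\sqrt t\,R_0^m.$$
Thus $\widehat G(s)=\sum_mg_m(s+\nu+b)^{-m-1}$ is analytic for $|s+\nu+b|>R_0$. Using also the lower bound on $dF_0$, we obtain
$$|\widehat G|\le C\sqrt t\ \text{ on }\Omega(p,\theta),\qquad\int_0^\infty|G|\le CB.\tag{10}$$

Apply (8) to $G$ and use (6). For $x\in[0,1]$,
$$|Q(x)|\le C\sum_j\min\{B,\sqrt t\,e^{-\theta j}\}\,e^{C\sqrt j}\le Be^{C\sqrt{\log t}}+t^{-1},$$
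where the sum was split at $j=4\theta^{-1}\log t$. Since $Q(0)=1$ and $B\le1$, part (a) follows.

By (10), $\widehat G$, regarded as a function of $u$, is bounded by $C$ on $|u|\le1$ and by $C\sqrt t$ on $|u|=e^\theta$. Hadamard's three-circles theorem gives
$$|\widehat G|\le Ct^{\varphi/(2\theta)}\ \text{ on }\Omega(p,\varphi),\qquad0<\varphi<\theta.\tag{11}$$

*Step 4: Damping and re-expansion.* Fix $a\ge p'+b$, and put $a'=a+b'-b\ge p'$. Let $H(z)=e^{-ax_0-a'z}G(z)$. Then
$$e^{-ax}Q(x)=e^{b'(x-x_0)}H(x-x_0),\qquad\widehat H(s)=e^{-ax_0}\widehat G(s+a').$$

Define $\varphi'>0$ by
$$p'\coth(\varphi'/2)=p\coth(\varphi/2)+a'.$$
The disc excluded from $\Omega(p,\varphi)$, shifted left by $a'$, lies inside the disc excluded from $\Omega(p',\varphi')$. Indeed, their real diameters have the same left endpoint, and $a'\ge p'$ orders the right endpoints. Hence (8) and (11) give
$$H=\sum_jc_j\mathcal L_j(\cdot\,;p'),\qquad|c_j|\le Ct^{\varphi/(2\theta)}e^{-\varphi'j}.$$

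As $\varphi\downarrow0$, we have $(\varphi'/p')/(\varphi/p)\to1$. Fix $\varphi$ so small that
$$(1+\varepsilon)\varphi'/p'\ge(1+\varepsilon/2)\varphi/p\qquad\text{and}\qquad\lambda_0+\varphi/\theta<\lambda.$$
Set
$$J=\Big\lceil\frac{(1+\varepsilon)\,p\log t}{2\theta p'}\Big\rceil,\qquad Q_J(x)=e^{b'(x-x_0)}\sum_{j\le J}c_j\mathcal L_j(x-x_0;p').$$
Then $\varphi'J\ge(1+\varepsilon/2)\varphi\log t/(2\theta)$. By (6), for all $x\ge0$,
$$|Q_J(x)-e^{-ax}Q(x)|\le Ce^{b'x}\sum_{j>J}|c_j|e^{C\sqrt j}\le t^{-\delta}e^{b'x}.\tag{12}$$

*Step 5: The new weights.* Let $z(u)=p'(1+u)/(1-u)-b'$. On the circle $|u|=e^{-\theta'}$, we have $|z(u)-\nu'|=R'$. Define the real sequences
$$q_j(m)=\frac1{2\pi i}\oint_{|u|=e^{-\theta'}}\frac{e^{z(u)x_0}}{(1-u)\,u^{j+1}}\Big(1-\frac{z(u)}{\nu'}\Big)^m du.$$
The operator $P_{\nu'}$ sends the sequence $(1-z/\nu')^m$ to $e^{-zx}$. Thus (7) yields
$$P_{\nu'}q_j(x)=e^{b'(x-x_0)}\mathcal L_j(x-x_0;p'),\qquad|q_j(m)|\le Ce^{\theta'j}(R'/\nu')^m.$$
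For a count $K'$ with intensity $\nu'\eta$,
$$\mathbb E_F(R'/\nu')^{2K'}=\int\exp\{(R'^2/\nu'-\nu')x\}\,dF(x).$$
This is bounded over $\mathcal F'$ because $R'^2/\nu'-\nu'<r'$.

Let $q'$ equal $\sum_{j\le J}c_jq_j$, except that $q'(0)$ is reset to one. By (12) at $x=0$, the reset changes $P_{\nu'}q'$ by at most $t^{-\delta}$. Since $\int e^{b'x}dF$ is bounded over $\mathcal F'$,
$$\sup_{F\in\mathcal F'}\int|P_{\nu'}q'-e^{-ax}Q|\,dF\le Ct^{-\delta}.$$
Also, by (9),
$$\sup_{F\in\mathcal F'}\mathbb E_Fq'(K')^2\le Ct^{\varphi/\theta}(J+1)^2e^{2\theta'J}=t^{\lambda_0+\varphi/\theta+o(1)}.$$
The last exponent is below $\lambda$. Substituting $w=1-q'$ in the definition of $\Phi'_{\nu'}(t^\lambda)$ proves (b). ∎

## S3 Proofs of Theorem 1 and Corollary 1

**A strict comparison.** We first show that if $\lambda>\ell_r(\nu)/\ell_r(\nu')$, then, for large $t$,
$$\Phi_{\nu'}(t^\lambda)\le\Phi_\nu(t)-e^{-C\sqrt{\log t}}.\tag{13}$$
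Let $w$ attain $\Phi_\nu(t)$, and put $q=1-w$. By Lemma 2(a) and Assumption 2, we can choose $\xi=e^{-C_1\sqrt{\log t}}$, with $C_1$ a large constant, so that
$$\int_{(0,\xi]}|Q|\,dF\le B/2\qquad\text{for all }F\in\mathcal F.$$
Since $e^{-ax}\le e^{-a\xi}+(1-e^{-a\xi})1\{x\le\xi\}$,
$$\sup_{F\in\mathcal F}\int e^{-ax}|Q|\,dF\le B-(1-e^{-a\xi})B/2\le\Phi_\nu(t)-e^{-C\sqrt{\log t}}.$$
Apply Lemma 2(b) with $\mathcal F'=\mathcal F$. Its error $t^{-\delta}$ is negligible compared with $e^{-C\sqrt{\log t}}$, which proves (13).

**The two inequalities.** Choose $\varepsilon'>0$ so small that
$$\frac{\rho+\varepsilon/2}{1+\varepsilon'}>\rho,\qquad\frac{1-\varepsilon'}{\rho-\varepsilon/2}>\frac1\rho.$$
By (2) and (13), for large $n$,
$$\begin{aligned}\mathcal R(n^{\rho+\varepsilon};\mu',\omega')&\le\Phi_{\mu'}(n^{\rho+\varepsilon/2})+O(n^{-\varepsilon/4})\\&\le\Phi_\mu(n^{1+\varepsilon'})-e^{-C\sqrt{\log n}}+O(n^{-\varepsilon/4})\ \le\ \mathcal R(n;\mu,\omega).\end{aligned}$$
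In the other direction,
$$\begin{aligned}\mathcal R(n;\mu,\omega)&\le\Phi_\mu(n^{1-\varepsilon'})+O(n^{-\varepsilon'/2})\\&\le\Phi_{\mu'}(n^{\rho-\varepsilon/2})-e^{-C\sqrt{\log n}}+O(n^{-\varepsilon'/2})\ \le\ \mathcal R(n^{\rho-\varepsilon};\mu',\omega').\end{aligned}$$

**Positivity and consistency.** Lemma 2(a) gives
$$\Phi_\nu(t)\ge e^{-C\sqrt{\log t}}.\tag{14}$$
By (2) with $t=n^2$, the risk is positive for large $n$. It is then positive for all $n$, by monotonicity. Lemma 2(b) with $q\equiv1$ gives
$$\lim_{t\to\infty}\Phi_\nu(t)\le\sup_{F\in\mathcal F}\int e^{-ax}dF$$
for every large $a$. The right side tends to zero as $a\to\infty$, by Assumption 2. Hence the risk tends to zero, and Theorem 1 is proved.

**The corollary.** Let $n=n^{\rm lab}(\Delta)$, which tends to infinity as $\Delta\downarrow0$. Theorem 1 gives
$$\mathcal R^{\rm all}(n^{\kappa+\varepsilon})\le\mathcal R^{\rm lab}(n)\le\Delta<\mathcal R^{\rm lab}(n-1)\le\mathcal R^{\rm all}\big((n-1)^{\kappa-\varepsilon}\big).$$
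Thus $(n-1)^{\kappa-\varepsilon}<n^{\rm all}(\Delta)\le\lceil n^{\kappa+\varepsilon}\rceil$, which proves (4). For $\beta_a$, use the two-stratum form of Lemma 1 in the two chains above, and apply (13) to each stratum. ∎

## S4 Proof of Theorem 2

Let $w$ attain $\Phi_\mu(t)$, with $|w|\le t/2$. Put $s=\varepsilon'\log t$ and $w^\circ(j)=w(j)1\{j\le s\}$.

All exponential moments of $\eta$ and $N$ are bounded over $\mathcal F$. Hence $\mathbb P_F(N>s)$ and $\int_{x>s}e^{Cx}dF$ are $O(t^{-A})$, uniformly in $F$, for every fixed $A$ and $C$. In particular, replacing $w$ by $w^\circ$ changes the bias term in (1) by $O(t^{-1})$.

Invert the thinning by setting
$$w'(m)=\sum_{j\le m}\binom mj\omega^{-j}(1-\omega^{-1})^{m-j}w^\circ(j).$$
Then $w'(0)=0$, and summing the exponential series gives $P_{\omega\mu}w'=P_\mu w^\circ$. With $D=2/\omega-1$, the Cauchy–Schwarz inequality gives
$$w'(m)^2\le D^m\sum_{j\le m}\binom mj\omega^{-j}(\omega^{-1}-1)^{m-j}w^\circ(j)^2.$$
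Consequently,
$$P_{\omega\mu}(w'^2)(x)\le D^se^{C_1x}P_\mu(w^2)(x),\qquad C_1=(1-\omega)(1+D)\mu.$$

Integrate this bound against $F$. The region $x\le s$ contributes at most $t^{1+\varepsilon'(C_1+\log D)}$. The region $x>s$ contributes $O(1)$, because $P_\mu(w^2)\le t^2$. Taking $\varepsilon'$ small therefore gives
$$\Phi_{\omega\mu}(t^{1+\varepsilon/2})\le\Phi_\mu(t)+t^{-\delta}.$$
Finally, take $t=n^{1+\varepsilon''}$, where $\varepsilon''>0$ and $(1+\varepsilon'')(1+\varepsilon/2)<1+\varepsilon$, and apply (2) to both sides. ∎

## S5 Proof of Theorem 3

For $s>0$, let $\mathcal F'$ consist of the law of $\eta/s$. Its density is $sf(sx)$ and its tail rate is $sr$. Rescaling gives
$$\Phi'_{s\nu'}=\Phi_{\nu'},\qquad\ell_{sr}(s\nu')=s\,\ell_r(\nu').$$

Suppose $A>\lim_{x\downarrow0}sf(sx)/f(x)$. For all large $a$,
$$e^{-ax}sf(sx)\le Af(x)\qquad\text{for every }x>0.$$
Near zero this follows from the choice of $A$. On compact subintervals it follows from continuity and positivity, and near infinity from the tail condition.

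Apply Lemma 2(b) to the optimal weights for $\Phi_\nu(t)$, with target intensity $s\nu'$. Using (14) to absorb the error term, we obtain
$$\limsup_{t\to\infty}\frac{\Phi_{\nu'}(t^\lambda)}{\Phi_\nu(t)}\le A\qquad\text{whenever }\lambda>\frac{\ell_r(\nu)}{s\,\ell_r(\nu')}.\tag{15}$$

**Part (a).** Here $A$ can be any number above $s^k$. Fix $\lambda>0$ and let $s$ decrease to $\ell_r(\nu)/\{\lambda\ell_r(\nu')\}$ in (15). Exchanging $\nu$ and $\nu'$, and replacing $\lambda$ by $1/\lambda$, gives the matching lower bound. Thus
$$\lim_{t\to\infty}\frac{\Phi_{\nu'}(t^\lambda)}{\Phi_\nu(t)}=\Big\{\frac{\ell_r(\nu)}{\lambda\,\ell_r(\nu')}\Big\}^k.\tag{16}$$

With $\nu'=\nu$, this says that $v\mapsto\Phi_\nu(e^v)$ is regularly varying with index $-k$. Hence $\Phi_\nu(n)=(\log n)^{-k+o(1)}$. Apply (2) with $t=n^{1\pm\varepsilon}$ and let $\varepsilon\downarrow0$. This gives
$$\mathcal R^{\rm all}(n)\sim\Phi_\mu(n),\qquad\mathcal R^{\rm lab}(n)\sim\Phi_{\omega\mu}(n).$$
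Equation (16), with $\lambda=1$, $\nu=\omega\mu$ and $\nu'=\mu$, completes the proof of (a).

**Part (b).** Take $s\in(\kappa,1)$ and $\lambda\in(\kappa/s,1)$. Every $A>0$ is now allowed in (15), so $\Phi_\mu(t^\lambda)/\Phi_{\omega\mu}(t)\to0$. Put $t=n^{1+\varepsilon}$, with $(1+\varepsilon)\lambda<1$. By (2) and (14),
$$\mathcal R^{\rm all}(n)\le\{1+o(1)\}\Phi_\mu(t^\lambda),\qquad\mathcal R^{\rm lab}(n)\ge\{1-o(1)\}\Phi_{\omega\mu}(t).$$
The ratio of the two risks therefore tends to zero. ∎
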